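# Attaining the One-Shot Capacity with Relaxed Error: Polynomial-Time Codes for ε < 2/3 and Conditional Hardness for ε ≥ 2/3

Claude

*Autonomous unpublished manuscript*

**Abstract.** Costa, Langberg and Barros expressed the one-shot capacity $C_\epsilon$ of a discrete channel through the independence number of a graph of exponential size. We ask what reliability a polynomial-time algorithm can guarantee to every message if it must keep all $2^{C_\epsilon}$ messages and use a deterministic decoder. For $\epsilon<1/2$, a deterministic algorithm guarantees success probability $(1-2\epsilon)/64$. For fixed $\epsilon<2/3$, a randomized algorithm guarantees $\Omega((2-3\epsilon)/\log\log n)$, where $n$ bounds the alphabet sizes. For $\epsilon\ge 2/3$, no inverse polylogarithmic guarantee is possible under the randomized Almost-Exponential Time Hypothesis. For average error and fixed $0<\epsilon<1$, half of the capacity can be attained, up to an additive constant, without relaxing the error, and attaining any larger fraction is NP-hard.

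## I. Introduction

The number of messages that one use of a channel can carry without error is the independence number of its confusion graph [1]. Costa, Langberg and Barros [2] extended this description to a maximum error probability $\epsilon$. They constructed a graph $G_\epsilon$ with $C_\epsilon=\log\alpha(G_\epsilon)$, and proved that computing $C_\epsilon$ is NP-hard for $\epsilon<1/3$. Their description is exact, but it gives no efficient way to build a code. How reliable can a code of this rate be if it must be found in polynomial time?

For average error, Barman and Fawzi [3] answered the corresponding question. With the number of messages fixed, a fraction $1-1/e$ of the optimal success probability is attainable, and more is NP-hard. An average guarantee can leave some messages undecodable. Removing them by expurgation lowers the rate, as it does for random coding bounds such as [4].

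Protecting every message is an instance of max-min allocation, also called the Santa Claus problem, with inputs as players and outputs as items. The general algorithm of Chakrabarty, Chuzhoy and Khanna [5] loses a factor $n^\eta$ in polynomial time, for any fixed $\eta>0$. For the special case of max-min degree arborescence, polylogarithmic [6], polynomial in $\log\log n$ [7], and constant [8] factors are known, all in quasi-polynomial time. Azar, Panigrahi and Vardi [9] showed that, under the Almost-Exponential Time Hypothesis (Almost-ETH), a polylogarithmic factor cannot be had in polynomial time.

We show that this barrier applies to channels exactly when $\epsilon\ge2/3$. Our results are the following.

- *Constant reliability for $\epsilon<1/2$.* We construct codes of rate at least $C_\epsilon$ with success probability $(1-2\epsilon)/64$. They attain even the fractional packing number of $G_\epsilon$, and for that benchmark the guarantee is optimal up to the factor 64.
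- *Polynomial time for $\epsilon<2/3$.* We construct codes of rate at least $C_\epsilon$ with success probability $\Omega((2-3\epsilon)/\log\log n)$, in place of the $n^{-\eta}$ that follows from [5].
- *The threshold.* Under randomized Almost-ETH, the range $\epsilon<2/3$ cannot be enlarged, and the guarantee is optimal up to a factor $O(\log\log n)$.
- *Average error.* For fixed $0<\epsilon<1$ and no relaxation of the error, the approximation threshold of the capacity is $1/2$, unless P = NP.

These are approximation guarantees. The relaxed error probabilities are close to one, and the constants in the second result are far from practical.

We use several known tools: slot rounding [10], [11], the clustering of Bansal and Sviridenko [12], the path linear program and depth reduction of [6], and the combination of thinning, pruning and the local lemma from [7]. The path program is also rounded in [8]. The main new point is that, for $\epsilon<2/3$, polynomially many paths suffice.

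Section II fixes the model, and Section III gives two examples. Section IV contains the constructions and Section V the hardness result. Section VI treats average error, and Section VII concludes.

## II. Problem Statement

A channel has finite alphabets $\mathcal X,\mathcal Y$ and rational transition probabilities $W(y|x)$, given as a table. We write $W(D|x)=\sum_{y\in D}W(y|x)$ and $n=\max\{|\mathcal X|,|\mathcal Y|,4\}$. Logarithms are in base 2, and $\epsilon\in[0,1)$ is rational.

**Definition 1.** A *code* is a set $S\subseteq\mathcal X$ of codewords with pairwise disjoint decoding sets $D_x\subseteq\mathcal Y$. It has *success* $\theta$ if $W(D_x|x)\ge\theta$ for every $x\in S$. The capacity $C_\epsilon$ is the largest $\log|S|$ over codes with success $1-\epsilon$. The capacity $\bar C_\epsilon$ is defined in the same way, using the average of $W(D_x|x)$ over $S$.

**Definition 2** ([2]). The nodes of $G_\epsilon$ are the pairs $(x,D)$ with $W(D|x)\ge1-\epsilon$. Two nodes are adjacent when they share their input or an output.

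**Definition 3.** The *fractional packing number* $\alpha^*(G_\epsilon)$ is the largest total of nonnegative node weights such that each input and each output lies in nodes of total weight at most 1.

The main theorem of [2] gives $2^{C_\epsilon}=\alpha(G_\epsilon)\le\alpha^*(G_\epsilon)$.

**Definition 4.** Given a target $\theta$, an output $y$ is *big* for $x$ if $W(y|x)\ge\theta$, and *small* otherwise.

## III. Relevance of the Relaxed Error

Our first example shows that the error must be relaxed. We use Zuckerman's theorem [13]: for every $\eta>0$, it is NP-hard to distinguish $N$-vertex graphs with $\alpha\ge N^{1-\eta}$ from those with $\alpha\le N^\eta$.

**Example 1.** The inputs are the $N$ vertices of a graph $H$. An input produces a common erasure symbol with probability $\epsilon$, each incident edge with probability $(1-\epsilon)/N$, and a private symbol otherwise.

In a code with success $1-\epsilon$, a codeword that does not own the erasure needs all its other outputs. Hence $\alpha(H)\le2^{C_\epsilon}\le\alpha(H)+1$. For every fixed $\epsilon<1$, it is therefore NP-hard to approximate $C_\epsilon$ within any constant factor.

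The second example, in the spirit of the gap instance of [12], shows the limits of $\alpha^*$.

**Example 2.** Let $\epsilon\le1/2$, and take $k$ disjoint copies of the following channel. Input $x_0$ is uniform on $y_1,\dots,y_k$. For $1\le i\le k$, input $x_i$ produces $y_i$ and $y_0$ with probability $\epsilon$ each, and a private symbol $p_i$ otherwise.

**Lemma 1.** This channel has $\alpha^*(G_\epsilon)\ge k^2+1$. Every code with success greater than $\max\{1-2\epsilon,1/k\}$ has at most $k^2$ codewords.

*Proof.* In each copy, give weight $1/k$ to $(x_0,\{y_1,\dots,y_k\})$ and to each $(x_i,\{y_0,p_i\})$. Give weight $1-1/k$ to each $(x_i,\{y_i,p_i\})$. This is a fractional packing of weight $k+1/k$.

In a code as in the statement, each $x_i$ with $i\ge1$ needs one of $y_0,\dots,y_k$, and $x_0$ needs two of them. So a copy cannot contribute all its $k+1$ inputs. ∎

Taking the channel with $\epsilon=1/2$, we see that for every $\epsilon\ge1/2$ a code of size $\alpha^*(G_\epsilon)$ may be limited to success $O(n^{-1/2})$. Passing $1/2$ requires a stronger relaxation.

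## IV. The Case of Maximum Error Probability

Our main results are the following two theorems.

**Theorem 1.** For $\epsilon<1/2$, a deterministic polynomial-time algorithm finds a code with at least $\alpha^*(G_\epsilon)\ge2^{C_\epsilon}$ codewords and success $(1-2\epsilon)/64$.

**Theorem 2.** There is an absolute constant $c>0$ such that, for every fixed $\epsilon<2/3$, a randomized algorithm finds in expected polynomial time a code with at least $2^{C_\epsilon}$ codewords and success $c(2-3\epsilon)/\log\log n$.

Both proofs use a standard rounding lemma [10], [11]. It does not require the rows of $W$ to sum to one.

**Lemma 2.** Let $q_{xy}\ge0$ be shares with $\sum_xq_{xy}\le1$ for all $y$. Suppose that each input either

- (a) has shares only in big outputs, with $\sum_yq_{xy}\le1$, or
- (b) has shares only in small outputs, with $\sum_yq_{xy}W(y|x)\ge2\theta$.

In polynomial time one can list a distribution on codes with success $\theta$ such that inputs of type (a) are codewords with probability $\sum_yq_{xy}$, inputs of type (b) are always codewords, and $y$ is used with probability at most $\sum_xq_{xy}$.

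*Proof.* The shares of an input of type (a) form one slot. For type (b), sort the shares by decreasing $W(y|x)$, cut them into consecutive slots of total share 1, and drop the last slot if it is incomplete. This gives a fractional matching between slots and outputs. Write it as a convex combination of matchings, each of which must cover all full slots.

For type (b), the output matched to a slot has probability at least the sum of $q_{xy}W(y|x)$ over the next slot. The first slot contributes less than $\theta$ to the total of at least $2\theta$. So the input receives probability at least $\theta$. ∎

### A. Proof of Theorem 1

Put $\theta=(1-2\epsilon)/64$, and fix an optimal fractional packing for the analysis.

While a remaining input $x$ has a remaining big output $y$ with $W(y|x)>\epsilon$, add $(x,\{y\})$ to the code and delete $x$ and $y$. Every node of $G_\epsilon$ with input $x$ contains $y$. Each such step therefore destroys packing weight at most 1.

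A surviving node contains either two big outputs, or small outputs of total probability at least $1-2\epsilon=64\theta$. Let $v_{xy}=W(y|x)/\theta$. On the remaining symbols, maximize $\sum_x(h_x+l_x)$ over nonnegative variables subject to
$$h_x+l_x\le1,\qquad \sum_yf_{xy}=h_x,\qquad r_{xy}\le l_x,$$
$$\sum_yr_{xy}v_{xy}=64l_x,\qquad \sum_x(2f_{xy}+r_{xy})\le1.$$
Here $f$ is supported on big pairs and $r$ on small pairs. A node of the first kind contributes half its weight to $f$ on each of two big outputs. A node of the second kind contributes its weight to $l_x$ and, scaled down as needed, to $r$. So the optimum is at least the surviving weight.

Take an optimal solution and put $p_x=h_x+l_x$. Divide the inputs with $p_x>0$ into three classes.

- If $l_x\ge1/24$, give $x$ the shares $\frac34r_{xy}$. These are of type (b).
- If $l_x<1/24$ and $h_x\ge2l_x$, give $x$ the shares $f_{xy}p_x/h_x\le\frac32f_{xy}$. These are of type (a), with total $p_x$.
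- The other inputs form a set $R$ and get no shares. They satisfy $l_x<1/24$ and $p_x<3l_x$.

Apply Lemma 2, and let $F$ be the set of unused outputs. Each output lies in $F$ with probability at least $1/4$. Define
$$V_x=\sum_{y\in F}r_{xy}v_{xy},\qquad \Phi=\sum_{x\in R}\max\{V_x-2l_x,0\}.$$
Then $\mathbb E\Phi\ge14\sum_Rl_x\ge\frac{14}3\sum_Rp_x$. We can thus select a listed code $S$ with $|S|+\frac3{14}\Phi\ge\sum_xp_x$. It remains to show that, while $\Phi>0$, we can add a codeword and decrease $\Phi$ by at most $14/3$.

Let $R^+=\{x\in R:V_x>2l_x\}$, and set $\pi_y=\sum_{x\in R^+}r_{xy}v_{xy}$ for $y\in F$. Since $\sum_xr_{xy}\le1$,
$$\sum_{x\in R^+}\sum_{y\in F}r_{xy}\pi_y\le\sum_{y\in F}\pi_y=\sum_{x\in R^+}V_x.$$
So some $x\in R^+$ has $\sum_{y\in F}r_{xy}\pi_y\le V_x$. Apply Lemma 2 to this input alone, with shares $2r_{xy}/V_x\le1$ on $F$. It yields $D\subseteq F$ with $W(D|x)\ge\theta$ and $\sum_{y\in D}\pi_y\le2$.

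Add $(x,D)$ to the code, removing $x$ from $R$ and $D$ from $F$. The potential falls by at most $2+62/24<14/3$. ∎

### B. A polynomial relaxation for ε < 2/3

For the proof of Theorem 2, set
$$\sigma=\tfrac23-\epsilon,\qquad L=\lfloor2\log n\rfloor+1,\qquad J=\lceil\log L\rceil+2,$$
$$Q=200,\qquad\rho=2^{-Q/2},\qquad\mu=\frac{\rho\sigma}{16},\qquad\theta=\frac{\mu}{64J}.$$

**Definition 5.** An output $y$ is *dominant* for $x$ if $W(y|x)>1/3$. A set $D$ is *spread* for $x$ if it contains no dominant output of $x$ and $W(D|x)\ge1-\epsilon$. A code is *simple* if each decoding set is spread or is a single dominant output.

Shrinking the decoding sets of an optimal code gives a simple code of size $2^{C_\epsilon}$. An input has at most two dominant outputs. If it has two, it has no spread set, because $1-\epsilon>1/3$. This allows the following reduction.

**Lemma 3.** It suffices to find a code with success $\theta$ that is as large as every simple code, in instances where the rows sum to at most 1 and each input has at most one dominant output.

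*Proof.* Form a multigraph on $\mathcal Y$ in which each input with two dominant outputs is an edge joining them. The new instance keeps the other inputs. Its outputs are the components $K$ that are trees, including isolated vertices, and $W'(K|x)=\max_{y\in K}W(y|x)$. Let $M_1$ be $|\mathcal Y|$ minus the number of these trees.

A code for $W'$ with success $\theta$ lifts to one for $W$ with $M_1$ more codewords. The user of a tree takes its best vertex, and the edges of the tree are matched to the other vertices. The edges of an unused tree are matched in the same way, leaving out any vertex. In every other component, all vertices can be matched to distinct incident edges.

Conversely, take a simple code for $W$. In each tree, select one vertex not used by an edge input. Delete the codewords that use an unselected output. There are at most $M_1$ of them, and they include all edge inputs in the code. Replace the remaining outputs by their components, and shrink any set that now contains a dominant output. The result is a simple code for $W'$. ∎

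We now work in such an instance, keeping the parameters above. Let $M_0$ be the largest size of a simple code.

**The reference code.** For the analysis, fix a simple code of size $M_0$ with as few spread codewords as possible.

If $y$ lies in a spread set $D_x$, then every input $x'$ with dominant output $y$ is a spread codeword. Otherwise $x'$ is not a codeword, and $(x',\{y\})$ could replace $(x,D_x)$. Call $x'$ a child of $x$. Each input has at most one parent. There is no cycle, since the members of a cycle could all switch to their dominant outputs. So the spread codewords form a forest.

Let $N(x)\le n$ count the outputs used by $x$ and its descendants. For $y\in D_x$, let $N(y)=1+\sum N(x')$, summed over the inputs with dominant output $y$. Then $N(x)=\sum_{y\in D_x}N(y)$. Keep only those $y\in D_x$ with
$$W(y|x)\ge\frac\sigma4\cdot\frac{N(y)}{N(x)}.\tag{1}$$
This discards probability at most $\sigma/4$. After the removal of any one further output, probability at least $3\sigma/4$ remains.

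If two kept outputs are big, call $x$ *paired*, and let $E_x$ consist of two such outputs. Otherwise call $x$ *light*, and let $E_x$ consist of the kept small outputs with $N(y)\le N(x)/2$. The last condition excludes at most one output, so $W(E_x|x)\ge3\sigma/4-\theta\ge\sigma/2$.

**The first system.** For a target size $M$, consider nonnegative variables with
$$t_x+\sum_yf_{xy}+l_x+b_x=1,\qquad\sum_xb_x\le|\mathcal X|-M,\qquad\tau_y+2\sum_xf_{xy}\le1.\tag{2}$$
Here $t_x$ is the share of $x$ in its dominant output, and is zero if there is none. The sum of these shares at $y$ is $\tau_y$. The variables $f$ are supported on big, nondominant pairs.

For $M\le M_0$, the reference code gives a solution. Put $t_x=1$ for codewords using a dominant output, $f_{xy}=1/2$ on $E_x$ for paired codewords, $l_x=1$ for light codewords, and $b_x=1$ for the other inputs.

**Holders.** We adjust any solution of (2) as follows, breaking ties by a fixed rule. Whenever $p_x=\sum_yf_{xy}+l_x\ge3/4$, divide $f_{xy}$ and $l_x$ by $p_x$, and set $t_x=b_x=0$. Denote adjusted values by primes. Then $l'_x\le\frac43l_x$, and the load of $y$ satisfies
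$$\tau'_y+\sum_xf'_{xy}\le\tau'_y+\tfrac23(1-\tau'_y).$$

If $\tau'_y<1/4$, this load is at most $3/4$. Otherwise choose an input $e(y)$ with dominant output $y$ and $t'_{e(y)}>0$, and call it the *holder* of $y$. It was not rescaled, so $t'_{e(y)}+b'_{e(y)}>1/4$. If necessary, trade its $b'$-share for the $t'$-shares of other inputs at $y$ until $t'_{e(y)}\ge1/4$. Loads and $\sum_xb'_x$ are unchanged.

Thus a quarter of every output is either unused or held by its holder.

**Paths.** Fix a partial map $e$ that sends an output $y$ to an input with dominant output $y$. A *path* is a sequence $(x_0;y_1,\dots,y_h)$, with $0\le h\le L$ and distinct outputs, such that $x_i=e(y_i)$ is defined for $1\le i<h$. Step $i$ is big or small according as $y_i$ is big or small for $x_{i-1}$. We require the first step to be small, and
$$\prod_{i=1}^jW(y_i|x_{i-1})\ge\frac{(\sigma/4)^j}{n}\qquad(j\le h).\tag{3}$$

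For given $x_0$ and $h$, these products sum to at most 1 over all paths. Hence there are at most $(L+1)n^2(4/\sigma)^L$ paths, a polynomial number.

The paths form a forest under extension. A path with $h\ge1$ has *label* $y_h$ and *owner* $e(y_h)$, and it is *terminal* if $e(y_h)$ is undefined. The root $(x_0)$ has owner $x_0$. We write $W(v)$ for the probability of the last step of $v$, and call $v$ a big or small child according to that step.

If $v$ extends $u$ by $\beta(u,v)$ big steps and $\kappa(u,v)$ small steps, its *distance* from $u$ is $\ell=\beta+Q\kappa$. We omit $u$ when it is the root. Note that
$$\rho^\kappa\le\sqrt2\cdot2^{-\ell/2}\,2^{\lfloor\beta/2\rfloor}.\tag{4}$$

**The path system.** Its variables $z_u,a_u$ are nonnegative, and $z_{(x)}=l_x$. For every nonterminal $u$, we require $z_v\le a_u$ for each small child $v$, and
$$z_u=a_u+\sum_{v\text{ big child}}z_v,\qquad\sum_{v\text{ small child}}W(v)z_v=\frac\sigma2a_u.\tag{5}$$
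For every nonterminal $u$, output $y$ and integer $i$, we also require
$$\sum_v2^{\lfloor\beta(u,v)/2\rfloor}z_v\le a_u,\tag{6}$$
$$\sum_{v:\ \ell(v)=i}2^{\lfloor\beta(v)/2\rfloor}z_v\le1.\tag{7}$$
Both sums run over paths with label $y$. In (6), $v$ ranges over the small children of $u$ and their descendants.

**Lemma 4.** In polynomial time one can find $M\ge M_0$, a solution of (2), and a solution of the path system for the vector $l$ and the holder map of that solution.

*Proof.* We first show that the reference vector $l$ extends to the path system for *every* map $e$. Work downwards from the light roots. The owner $x$ of a nonterminal $u$ with $z_u>0$ is always a spread codeword.

- If $x$ is light, set $a_u=z_u$, and give each extension by $y\in E_x$ the value $z_u\sigma/(2W(E_x|x))$.
- If $x$ is paired and $\beta(u)$ is even, set $a_u=0$, and give both extensions by $E_x$ the value $z_u/2$.
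- If $x$ is paired and $\beta(u)$ is odd, set $a_u=0$, and give all of $z_u$ to an extension by $y\in E_x$ with the smaller $N(y)$.

These extensions descend the reference forest, so their outputs are distinct. The count $N$ at least halves at each small step and at every second big step, so $h\le L$. Multiplying (1) along a path gives (3). Thus all the extensions are paths, and (5) holds.

Among any $\beta$ successive big steps, at least $\lfloor\beta/2\rfloor$ halve $z$. Below a given $u$, a label occurs at most once with positive value, which gives (6). Paths of positive value with the same label are suffixes of one chain of ancestors. They have different distances from their roots, which gives (7).

Now, for each $M\le|\mathcal X|$, run the ellipsoid method [14] on the variables of (2). At a query point satisfying (2), compute its holder map and solve the path system. If that system is feasible, stop. Otherwise, Farkas' lemma gives a violated inequality in $l$ that is valid whenever this path system is feasible. Taking an extreme ray makes its bit length polynomial, independently of the query point.

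For $M=M_0$, the reference solution satisfies every inequality returned. The method therefore cannot report infeasibility, and must stop at a point. We take the largest $M$ for which it does so. ∎

### C. Rounding the relaxation

Fix the output of Lemma 4. Add $|\mathcal X|-M$ dummy outputs that are big for every input, and spread each $b'_x$ evenly over them. It suffices to give every input a decoding set of probability at least $\theta$, since at least $M$ inputs then use no dummy.

The next lemma applies the clustering of [12] while keeping a quarter of each output in reserve.

**Lemma 5.** In polynomial time one can construct independent random inputs $X_g$ with $\sum_g\Pr[X_g=x]\le11l_x$ for all $x$. For every outcome, one can give the inputs outside $\{X_g\}$ shares in big outputs, with total $3/4$ for holders and 1 for the others. These shares load each real output by at most $3/4$ and each dummy by at most 1.

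*Proof.* Subtract $1/4$ from $t'_x$ for each holder $x$. Make three copies of each holder and each real output, and four copies of every other input and each dummy. Multiply the shares $t',f',b'$ by four, and spread them evenly over the copies. This is a fractional matching. Write the load of an input copy as $1-\lambda$. The deficits $\lambda$ of the copies of $x$ sum to $4l'_x$.

Cancel cycles, preserving loads, until the support is a forest. Root each tree at an input copy. At each output copy, keep only the parent edge and a heaviest child edge, if there is one. Deleted edges have weight at most $1/2$, and in each resulting component only the top input copy has lost an edge.

If a component has an output leaf, root it there and match every input copy to its parent. Otherwise it has $j$ input copies and $j-1$ output copies, so its original deficits sum to at least $1/2$. Call it a *group*. If any one input copy of a group is removed, rooting at that copy matches all the others.

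Each group $g$ independently picks a copy with probability proportional to $\lambda$, and $X_g$ is its input. Then $\sum_g\Pr[X_g=x]\le8l'_x\le11l_x$. Giving each matching edge the share $1/4$ proves the rest. ∎

We must now serve the inputs $X_g$ from the reserved quarters, and compensate the holders that this displaces.

**Definition 6.** A *scheme* rooted at $u$ is a subtree of the path forest, rooted at $u$, in which each nonterminal node has either a single child, which is big, or only small children, with $\sum_vW(v)\ge\mu$.

**Lemma 6.** For each nonterminal $u$ with $z_u>0$, one can sample in expected polynomial time a subtree $T$ rooted at $u$ and weights $w\ge0$ on $T\setminus\{u\}$ such that:

1. the labels in $T\setminus\{u\}$ are distinct;
2. if $Z\subseteq T\setminus\{u\}$ and $w(Z)<1$, then $T\setminus Z$ contains a scheme rooted at $u$;
3. the nodes at distance $i$ from $u$ have total weight at most $2^{i/8}$;
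4. $\Pr[v\in T]\le\rho^{\kappa(u,v)}z_v/z_u$ for every descendant $v$ of $u$.

*Proof.* We use induction from the leaves. For a child $v$, let $(T_v,w_v)$ be its sample, extended by $w_v(v)=1$. If $v$ is terminal, let $T_v=\{v\}$.

For each big child $v$, with probability $z_v/z_u$ we return $u$ joined to $T_v$, with weights $w_v$. Properties 1–3 are inherited, and property 4 holds on this branch.

With the remaining probability $a_u/z_u$, we repeat the following trial until it succeeds. Select each small child $v$ independently with probability $\rho z_v/(2a_u)$, and sample the trees $T_v$ independently. Let $Z_v$ be the set of nodes of $T_v$ whose label occurs in another selected tree at an equal or greater distance from $u$. Call $v$ *bad* if $w_v(Z_v)\ge1/2$. The trial succeeds if the selected children have total $W$ in $[3\mu,5\mu]$ and the bad ones have total $W$ at most $\mu$.

By (5), the first total has mean $4\mu$ and variance at most $4\mu\theta$. It leaves the interval with probability at most $4\theta/\mu\le1/16$.

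By induction, (4) and (6), a given label occurs at distance at least $i$ with probability at most $2^{-i/2}$. The other trees are independent of $T_v$. So, given that $v$ is selected,
$$\mathbb E\,w_v(Z_v)\le\sum_{k\ge0}2^{k/8}\,2^{-(k+Q)/2}\le5\rho.$$
Two applications of Markov's inequality show that the bad total exceeds $\mu$ with probability at most $40\rho$. A trial therefore succeeds with probability at least $1/2$. Conditioning on success at most doubles inclusion probabilities, which gives property 4.

After a success, delete the bad children and the sets $Z_v$, together with their descendants. This gives property 1. On what remains of $T_v$, put $w=(2W(v)/\mu)w_v$. These multipliers sum to at most $10\le2^{Q/8}$, which gives property 3.

The remaining children have total $W$ at least $2\mu$. If $w(Z)<1$, those with $w_v(Z\cap T_v)\ge1/2$ have total less than $\mu$. Each of the others has $w_v((Z\cap T_v)\cup Z_v)<1$, and so roots a scheme avoiding both sets. This gives property 2.

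Repetition multiplies the expected time by at most two per level, and $2^L$ is polynomial in $n$. ∎

Conflicts between groups are handled by a weighted form of the local lemma argument for independent transversals.

**Lemma 7.** Let $U_g$ be independent random variables with explicitly listed distributions. Let $\phi\ge0$ be an efficiently computable symmetric function on pairs of values of different variables. Suppose that, for every $g$ and every value $s$ of $U_g$,
$$\sum_{g'\ne g}\mathbb E\,\phi(s,U_{g'})\le\xi:=2^{-13}.$$
Then values with $\sum_{g'\ne g}\phi(U_g,U_{g'})<1$ for all $g$ can be found in expected polynomial time.

*Proof.* We may truncate $\phi$ at 1. Call two values *$j$-neighbors* if $2^{-j-1}<\phi\le2^{-j}$. Let $d_j(s)$ be the expected number of $j$-neighbors of $s$, so that $\sum_j2^{-j}d_j(s)\le2\xi$. Put
$$m_j(s)=1+\lfloor6d_j(s)+2^{j/2}/8\rfloor.$$
A bad event $B$ specifies a central value $s$ and $m=m_j(s)$ of its $j$-neighbors, all for distinct variables. If no bad event occurs, each sum in the statement is at most $12\xi+\frac18\sum_{j\ge0}2^{-j/2}<1$.

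Set $\omega(B)=2^{m+1}\Pr[B]$ and $\eta_j=2^{-2^{j/2}/8}$. Elementary calculus gives $\eta_j\le73\cdot2^{-j}$. With $d=d_j(s)$, and using $e^4<2^6$,
$$\frac{(2d)^{m-1}}{(m-1)!}\le2^{-(m-1)}e^{4d}\le2\eta_j.$$
Hence the events of scale $j$ with center $s$ have total $\omega$ at most $8\Pr[s]d_j(s)\eta_j$. Those with center $s'$ and a specified neighbor $s$ have total at most $8\Pr[s]\Pr[s']\eta_j$. Summing, the events involving any one variable have total $\omega$ at most $16\cdot73\cdot2\xi<1/2$.

Since $B$ involves $m+1$ variables, $\Pr[B]\le\omega(B)\prod_{B'}(1-\omega(B'))$, where $B'$ runs over the events sharing a variable with $B$. Under this condition, the Moser–Tardos algorithm [15] avoids all bad events after at most $\sum_B\omega(B)/(1-\omega(B))$ expected resamplings. That sum is at most the number of variables. An occurring bad event is found by counting neighbors. ∎

**Proof of Theorem 2.** For each group $g$, independently sample $X_g$, and then a weighted tree $T_g$ rooted at $(X_g)$ by Lemma 6. Lemmas 5 and 6, with (4) and (7), give
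$$\sum_g\Pr[T_g\text{ has label }y\text{ at distance }i]\le16\cdot2^{-i/2}.\tag{8}$$

To obtain explicit distributions, replace each one by the uniform distribution on $nQL\,2^{QL/2}$ independent samples, a polynomial number. By Chebyshev's inequality and a union bound over $y$ and $i\le QL$, with probability at least $15/16$ all inequalities (8) then hold with 32 in place of 16. We check this and repeat if necessary.

Define the *class* of a nonroot node $v$ as $\lfloor\log\ell(v)\rfloor$. Since $Q\le\ell(v)\le QL$, there are at most $J$ classes. Nodes of different trees *conflict* if they have the same label and class. Let $\phi(T,T')$ be the sum, over conflicting pairs, of the smaller of the two weights.

A node at distance $i$ conflicts only with nodes at distance greater than $i/2$. So, for every value $T$ of $T_g$,
$$\sum_{g'\ne g}\mathbb E\,\phi(T,T_{g'})\le\sum_{i\ge Q}2^{i/8}\sum_{i'>i/2}32\cdot2^{-i'/2}\le110\sum_{i\ge Q}2^{-i/8}<2^{-13}.$$
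Choose the trees by Lemma 7. In each tree, mark the nodes that conflict with a node of equal or greater weight. The marked weight is less than 1, so the tree contains an unmarked scheme with the same root, which we find by working up from the leaves. Across these schemes, each output $y$ occurs $k_y\le J$ times as a label.

Call an input *active* if it owns a scheme node with small children. Every $X_g$ is active, because first steps are small. Assign shares as follows.

- Start with the shares of Lemma 5.
- For each nonroot scheme node, give a share $1/(4J)$ of its label to the owner of its parent.
- If $y$ has a holder, give that holder the further share $1/4-k_y/(4J)$ of $y$.
- Let active inputs discard their shares in big outputs.

No output has load above 1. An active input has $\sum_yq_{xy}W(y|x)\ge\mu/(4J)\ge2\theta$ on small outputs. An inactive holder $e(y)$ owns the $k_y$ nodes labeled $y$, each of which has one big child. Its shares in big outputs therefore total
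$$\frac34+\Big(\frac14-\frac{k_y}{4J}\Big)+\frac{k_y}{4J}=1.$$
Every other inactive input has total 1 from Lemma 5.

Lemma 2 now serves all inputs. Dropping those that use dummies leaves at least $M\ge M_0$ codewords. By Lemma 3, this proves the theorem with $\theta=2^{-110}\sigma/J$. ∎

## V. Complexity of Attaining the One-Shot Capacity

Randomized Almost-ETH asserts that, for every $\delta>0$, no randomized algorithm solves 3-SAT on $N$ variables in time $2^{O(N^{1-\delta})}$.

In single-source layered max-min degree arborescence, we are given a layered directed graph whose first layer is a single root $r$. A *$k$-tree* is an arborescence rooted at $r$ in which every vertex before the last layer has at least $k$ children. The goal is to find a $k$-tree with $k$ as large as possible. Under randomized Almost-ETH, this problem has no randomized polynomial-time polylogarithmic approximation [9, Section 1.2.2 and Corollary 19].

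**Theorem 3.** Assume randomized Almost-ETH. Fix $0<\epsilon<1$ and $a>0$, and let $\lambda=\max\{0,1-3\epsilon/2\}$. No randomized polynomial-time algorithm finds, for every channel, a code with at least $2^{C_\epsilon}$ codewords and success $\lambda+(\log n)^{-a}$, even if only required to do so for large $n$.

*Proof.* We modify the known reduction to max-min allocation [6] so that each input needs only a third of its probability. Fix a layered graph, in which $r$ has an out-neighbor, and a target $k$. Create an output $o_v$ for every vertex $v\ne r$.

Let $v$ be a vertex before the last layer, with out-neighbors $u_1,\dots,u_d$. If $d=0$, create an input $v$ that always produces $o_v$. Otherwise create $k$ *chains*. Each chain has its own outputs $c_1,\dots,c_d$, of which $c_1$ is the *head*, and $d$ relay inputs. Relay $j$ is uniform on $\{c_j,c_{j+1},o_{u_j}\}$, with $c_{d+1}$ omitted. Create also an input $v$ that produces $o_v$ with probability $1/2$, and otherwise a uniform one of its $k$ heads. The input $r$ always produces a uniform head.

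Suppose a $k$-tree exists, pruned to exactly $k$ children per internal vertex. Each internal vertex takes its heads and assigns one child to each chain. If that child is $u_j$, relay $j$ takes $o_{u_j}$, relays $i<j$ take $c_{i+1}$, and relays $i>j$ take $c_i$. An input $v$ outside the tree takes $o_v$, and each of its relays $i$ takes $c_i$. This code contains every input and has success $1/3$.

Conversely, take a code that contains every input and has success $\eta>0$. The root, and every input $v$ that does not own $o_v$, owns at least $\eta k$ of its heads. In each such chain, $d$ relays are left with $d-1$ chain outputs, so some relay owns an output $o_u$. Make $u$ a child of $v$. Each $o_u$ has at most one owner, so starting from $r$ we obtain a $\lceil\eta k\rceil$-tree.

Finally, scale the channel by $1-\lambda$ and give every input a private output of probability $\lambda$. Since $\lambda+(1-\lambda)/3\ge1-\epsilon$, the existence of a $k$-tree implies $2^{C_\epsilon}=|\mathcal X|$. A code of this size with success $\lambda+\eta$ has success at least $\eta$ in the unscaled channel. Running the supposed algorithm for every $k$ would thus give a polylogarithmic approximation. ∎

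For $\epsilon\ge2/3$, we have $\lambda=0$, so Theorem 2 has no extension to this range, even with an inverse polylogarithmic guarantee. For $0<\epsilon<2/3$, we have $\lambda=(2-3\epsilon)/2$, so Theorem 2 is within a factor $O(\log\log n)$ of the best possible guarantee. Both conclusions assume randomized Almost-ETH.

## VI. The Case of Average Error Probability

By Example 1, attaining any constant fraction of $C_\epsilon$ at error $\epsilon$ is NP-hard. The average error criterion behaves differently.

**Theorem 4.** Fix $0<\epsilon<1$. A code with average error at most $\epsilon$ and rate at least $\frac12(\bar C_\epsilon+\log\epsilon)$ can be found in polynomial time. For any constants $\kappa>1/2$ and $K$, it is NP-hard to compute a number between $\kappa\bar C_\epsilon-K$ and $\bar C_\epsilon$.

*Proof.* The first part uses the greedy analysis of [3]. The best average success of a codebook $S$ is $F(S)/|S|$, where $F(S)=\sum_y\max_{x\in S}W(y|x)$ is monotone and submodular. Let $M=2^{\bar C_\epsilon}$, and build sets $S_j$ of size $j$ greedily. We have $F(S_1)=1$ and $F(S_j)\le j$. Comparison with an optimal codebook gives
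$$F(S_{j+1})-F(S_j)\ge1-\epsilon-j/M.$$
Hence
$$F(S_j)\ge(1-\epsilon)j+\epsilon-\frac{j(j-1)}{2M}.$$
The choice $j=\lceil\sqrt{\epsilon M}\rceil\le M$ has $j(j-1)\le2\epsilon M$, so $S_j$ has average error at most $\epsilon$. We return the largest greedy set with this property.

For the second part, use Example 1. If a nonempty set $S$ spans $m$ edges of $H$, then
$$F(S)=\epsilon+(1-\epsilon)(|S|-m/N).$$
So $S$ admits average error $\epsilon$ exactly when $m\le\epsilon N/(1-\epsilon)$.

If $\alpha(H)\ge N^{1-\eta}$, then $\bar C_\epsilon\ge(1-\eta)\log N$. If $\alpha(H)\le N^\eta$, Turán's bound $\alpha(H)\ge|S|^2/(|S|+2m)$ gives $\bar C_\epsilon\le\frac{1+\eta}2\log N+O(1)$. For small enough $\eta$, an estimate as in the statement separates the two cases, which is NP-hard by [13]. ∎

## VII. Conclusions

The rate $\log\alpha(G_\epsilon)$ can be attained in polynomial time with constant success probability for every message when $\epsilon<1/2$. With randomization, it can be attained with success $\Omega(1/\log\log n)$ for every fixed $\epsilon<2/3$. The fractional packing relaxation fails from $1/2$ on. Under randomized Almost-ETH, no polynomial-time algorithm has an inverse polylogarithmic guarantee from $2/3$ on. We have not determined whether the factor $\log\log n$ is needed for $1/2\le\epsilon<2/3$, nor the best constant in Theorem 1.
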